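\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\floatname{algorithm}{Construction}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
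\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Ent}{Ent}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{How Close Must the Two Points Be?\\ Tight Bounds for Bandit Convex Optimization with Separated Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For convex Lipschitz losses in $d$ dimensions, Shamir's two-point algorithm
queries points at distance $2\delta$ and has average regret
$\delta+O(\sqrt{d/T})$ after $T$ rounds. We ask whether any algorithm whose
queries are this far apart can avoid the term $\delta$. We show that in high
dimension it cannot even be reduced to $0.99\delta$ until $T$ is of order
$d^2/\delta^2$, and that polynomially many exact queries per round do not
help. We also determine the minimax two-point regret for all $d$, $T$ and
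$\delta\leq1$, up to logarithmic factors. In particular, the rate
$\sqrt{d/T}$ is attainable if and only if
$\delta\lesssim\max\{\sqrt{d/T},1/d\}$, again up to such factors. The same
arguments give the minimax regret when the queries are unrestricted but the
answers are noisy.
\end{abstract}

\section{Introduction}

We study bandit convex optimization with two-point feedback \cite{ADX10}. An
adversary fixes convex $1$-Lipschitz functions $f_1,\ldots,f_T$ on
$\reals^d$. In round $t$, a learner commits to a point $\bw_t$ in the
Euclidean unit ball $\Wcal$, and is then told the values of $f_t$ at two
points of its choice. Performance is measured by the expectation of the
average regret
\[
\frac1T\sum_{t=1}^Tf_t(\bw_t)-\min_{\bw\in\Wcal}\frac1T\sum_{t=1}^Tf_t(\bw).
\]
In the related problem of zero-order stochastic optimization, the $f_t$ are
i.i.d.\ with mean $F$. The learner outputs a single point $\hat\bw$ after $T$
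rounds, and its error is $F(\hat\bw)-\min_{\Wcal}F$. Averaging the points
$\bw_t$ turns any regret bound into an error bound.

The optimal rate in both problems is $\sqrt{d/T}$. Duchi et al.\
\cite{DJWW15} proved the lower bound, and attained it for smooth stochastic
problems. Shamir \cite{Sha17} attained it for all convex Lipschitz losses, by
running gradient descent with the estimator
\begin{equation}\label{eq:sym}
\frac{d}{2\delta}\left(f_t(\bw_t+\delta\bu)-f_t(\bw_t-\delta\bu)\right)\bu,
\end{equation}
where $\bu$ is a random unit vector. His analysis bounds the average regret by
\begin{equation}\label{eq:shamir}
\delta+O\big(\sqrt{d/T}\big),
\end{equation}
and his theorem accordingly requires $\delta\leq\sqrt{d/T}$. Thus, the
optimal rate is obtained by comparing two points which merge as $T$ grows.
This may be impossible, for instance when the two variants in an experiment
must differ by some minimal amount. It is also unclear whether it is needed.
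The term $\delta$ is the bias of one particular estimator, and a learner might
hope to remove it by placing its queries asymmetrically, by extrapolating from
several radii, or by making more queries.

In this note, we require the queries within each round to be at distance at
least $2\delta$ from one another, and determine how far \eqref{eq:shamir} can
be improved:
\begin{itemize}
\item Over a long range of horizons it cannot be improved, even in the
  constant multiplying $\delta$. If $\sqrt{\log(d)/d}\leq\delta\leq c$ for a
  small constant $c$, then average regret $1.01\delta$ takes $O(d/\delta^2)$
  rounds, whereas $0.99\delta$ takes $\Theta(d^2/\delta^2)$ rounds. This
  remains true with $\mathrm{poly}(d)$ exact queries per round.
\item Up to logarithmic factors, the minimax average regret with two queries
  and $T\geq d$ is
  \begin{equation}\label{eq:rate}
  \sqrt{\frac dT}+\min\left\{\delta,~\frac{\sqrt{d\delta}}{T^{1/4}},~
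  \frac{\delta d^{3/2}}{\sqrt T}\right\}.
  \end{equation}
  So the condition $\delta\leq\sqrt{d/T}$ of \cite{Sha17} is essentially
  necessary for every algorithm when $T\leq d^3$. For larger $T$ it can be
  relaxed to $\delta\leq1/d$, and no further.
\item If the queries are unrestricted but each answer carries independent
  noise of size $\sigma$, the minimax rate is \eqref{eq:rate} with $\sigma$ in
  place of $\delta$ and the first entry of the minimum removed.
\end{itemize}

We know of no earlier lower bound which depends on the distance between the
queries of a round. Hu et al.\ \cite{HPGS16} prove limitations of biased
gradient estimates, but only for algorithms which see the losses through such
estimates. For noisy two-point feedback, Akhavan et al.\ \cite{ACPT22} obtain
$O(\sqrt{d/T}+\sqrt{d\sigma}/T^{1/4})$, under weaker assumptions on the noise
than ours. The closest recent results concern one-point feedback. There,
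Bakhtiari et al.\ \cite{BJLR26} obtain $\tilde O(d^{3/2}/\sqrt T)$, and
Rajaraman and Han \cite{RH26} prove a lower bound of order
$\min\{\sqrt d/T^{1/4},d^{4/3}/\sqrt T\}$ for $T\gtrsim d^2$. Neither gives
\eqref{eq:rate}. The upper bound does not improve as $\delta$ shrinks, and is
too large by a factor of $d$ at $\delta=1/d$. The lower bound relies on
additive noise, which a second evaluation of the same loss cancels no matter
how far away it is made.

Our lower bound therefore uses noise which a distant query cannot cancel.
Roughly speaking, the losses have the form
\[
\max\left\{\text{weak signal}(\bw)+\xi_t,~\norm{\bw-\bp}-\delta\right\},
\]
where $\xi_t$ is a random offset of order $\delta$. The first branch is
visible only within distance $\delta$ of $\bp$, and at most one query per
round fits there. That query sees the signal through the noise $\xi_t$, and
the other queries see a known cone. To make room for a good comparator, we
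flatten the cone in a few hidden directions. We also move $\bp$ and draw a new
signal before the learner can identify the old one. Hiding a direction behind
a radial function is an idea used in \cite{RL16,BJLLS19}, a sequence of hidden
random directions goes back to \cite{Nem94}, and masking one branch of a
maximum by another is central to \cite{RH26}.

For the last entry of the minimum in \eqref{eq:rate}, our upper bound uses
minimax duality and the information ratio method
\cite{RVR16,BDKP15,BE16,Lat20}. It explores with Gaussians fitted to the
curvature of the loss, as do the Newton methods of \cite{LG23,BJLR26}. The
point we add is that Gaussians of width at most $1/d$ in every direction are
enough. By concentration of measure, which plays the same role as in
\cite{Sha17}, the difference of two queries can then be kept of order
$\delta+1/d$.

\section{Construction and Main Results}

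We allow $k\geq1$ queries per round. They are made after $\bw_t$ is chosen,
possibly one after another, and any two queries of the same round must be at
distance at least $2\delta$. As in the algorithm of \cite{Sha17}, they may lie
outside $\Wcal$. The adversary also fixes a zero-mean distribution on
$[-\sigma,\sigma]$, and an independent draw from it is added to each answer,
so $\sigma=0$ means exact values. We write $\Rcal_k(\delta,\sigma)$ for the
minimax expected average regret over randomized learners.\footnote{For
$G$-Lipschitz losses on a ball of radius $R$, the value is
$GR\cdot\Rcal_k(\delta/R,\sigma/(GR))$, by rescaling.} Throughout,
$\norm{\cdot}$ is the Euclidean norm (the operator norm for matrices),
\[
L=\log(2kdT),
\]
and $c,c'$ are positive numerical constants which may change from line to
line.

The hard losses are described in Construction \ref{con:main}. They are convex
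and $1$-Lipschitz, since they are maxima of affine functions with slopes of
norm at most $1$. They do not depend on the learner's actions.

\begin{algorithm}
\caption{Random losses for separated queries}
\label{con:main}
\begin{algorithmic}
\STATE Parameters: slope $s\in(0,\frac1{11}]$, gap $\epsilon\in(0,\delta]$,
  and integers $n,m$ with $nm\geq T$. Let $\rho=\epsilon/s$.
\STATE Split the rounds into $n$ consecutive (possibly empty) phases of at most $m$ rounds.
\STATE Draw $\bv_1,\ldots,\bv_n$ independently and uniformly from the unit
  sphere, and let $\bw^*=\rho\sum_{j=1}^n\bv_j$.
\FOR{$i=1,\ldots,n$}
\STATE Let $\bp_i=\rho\sum_{j<i}\bv_j$ and $\bq_i=\rho\sum_{j>i}\bv_j$
\STATE Let $N_i(\by)=\max\left\{\inner{\bg,\by}~:~\norm{\bg}\leq1,~
  \inner{\bg,\bv_i}\leq s^2,~\inner{\bg,\bq_i}\leq s\epsilon\right\}$
\STATE Let $h_i(\by)=\max\left\{-s\inner{\bv_i,\by},~2sN_i(\by)-\epsilon\right\}$
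\FOR{each round $t$ of phase $i$}
\STATE Draw $\xi_t$ independently from the density
  $\frac1{s\delta}\cos^2\left(\frac{\pi x}{2s\delta}\right)$ on $[-s\delta,s\delta]$
\STATE Let $f_t(\bw)=\max\left\{h_i(\bw-\bp_i)+\xi_t,~N_i(\bw-\bp_i)-(1-3s)\delta\right\}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lower}
For every $\theta\in(0,1)$ there is $c_\theta>0$ such that the following hold
whenever $L\leq c_\theta d$.
\begin{enumerate}
\item For every $k\geq1$ and $0<\delta\leq c_\theta$,
\[
\Rcal_k(\delta,0)~\geq~(1-\theta)\min\left\{\delta,~
c_\theta\frac{\sqrt{d\delta}}{T^{1/4}},~
c_\theta\frac{\delta d^{3/2}}{\sqrt{TL}}\right\}.
\]
\item For the same $k$ and $\delta$, the minimax expected error in stochastic
optimization with exact values is at least
$(1-\theta)\min\{\delta,~c_\theta d\delta/\sqrt T\}$.
\item For $k=2$, $T\geq d$ and $\sigma>0$,
\[
\Rcal_2(0,\sigma)~\geq~c_\theta\min\left\{1,~\frac{\sqrt{d\sigma}}{T^{1/4}},~
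\frac{\sigma d^{3/2}}{\sqrt{TL}}\right\}.
\]
\end{enumerate}
\end{theorem}

The number of queries enters only through $L$. For constant $\delta$, part 1
thus says that polynomially many exact queries per round cannot improve on the
one-point guarantees of \cite{FKM05,BJLR26} by more than logarithmic factors.

The theorem also shows that separation reopens the gap between smooth and
non-smooth losses which was closed in \cite{Sha17}. If the gradients are
$1$-Lipschitz, then smoothing at radius $\delta$ changes the losses by at most
$\delta^2/2$, and this replaces $\delta$ in \eqref{eq:shamir}. For
$\delta=d^{-1/4}$ and $T=d^2$, say, the average regret is then $O(d^{-1/2})$
for smooth losses, but $\Omega(d^{-1/4})$ in general.

The matching upper bounds use two queries, chosen simultaneously.

\begin{theorem}\label{thm:upper}
Let $k=2$ and $\delta,\sigma\in[0,1]$. For all $d$ and $T$:
\begin{enumerate}
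\item For every $r>0$,
$\displaystyle~~\Rcal_2(\delta,\sigma)\leq r+c\sqrt{\frac dT}
+\frac{d\,(2\sigma+4\delta\mathbf 1_{r<\delta})}{r\sqrt T}$.
\item $\displaystyle\Rcal_2(\delta,\sigma)\leq cL^2\left(\sqrt{\frac dT}
+\frac{(\delta+\sigma)d^{3/2}}{\sqrt T}\right)$.
\end{enumerate}
\end{theorem}

Part 1 is a routine consequence of \cite{FKM05,Sha17}. Part 2 is the new one.
Its proof shows that a suitable learner exists, but does not provide an
efficient implementation.

Our first consequence of the two theorems is the rate announced in
\eqref{eq:rate}.

\begin{corollary}\label{cor:sep}
For all $d,T$ and $\delta\in[0,1]$, we have
$cL^{-3/2}\Psi\leq\Rcal_2(\delta,0)\leq c'L^2\Psi$, where $\Psi$ is the
smaller of $1$ and the expression in \eqref{eq:rate}. If $L\leq cd$ and
$T\leq\max\{d^3/L,~\delta^2d^4/L^2\}$, then $\Rcal_2(\delta,0)=\Theta(\Psi)$,
with no logarithmic factors.
\end{corollary}
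\begin{proof}
For the upper bound, take the best of playing the origin, part 1 of
\thmref{thm:upper} with $r=\delta$ or $r=\sqrt{d\delta}/T^{1/4}$ (or $r\to0$
if $\delta=0$), and part 2. For the lower bound we need the following version
of the bound of \cite{DJWW15}. Their losses are Lipschitz only in mean square,
so we give the short adaptation in the appendix.
\begin{lemma}\label{lem:linear}
If $d\geq512$ and $\log T\leq d/64$, then
$\Rcal_2(0,0)\geq2^{-9}\min\{1,\sqrt{d/T}\}$.
\end{lemma}
Note that $\Rcal_2$ is non-decreasing in both arguments. If $L\leq cd$, we
combine the lemma with part 1 of \thmref{thm:lower}, applied with $\theta=1/2$
and $\min\{\delta,c_{1/2}\}$ in place of $\delta$. This gives
$\Rcal_2(\delta,0)\geq c\Psi/\sqrt L$. If $L>cd$, then
$\Psi\leq c'L^{3/2}/\sqrt T$, while the losses $\pm\inner{\be_1,\bw}$ with
random signs force average regret $c/\sqrt T$. Finally, the stated condition
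on $T$ implies that
$\delta d^{3/2}/\sqrt{TL}\geq\min\{\delta,\sqrt{d\delta}/T^{1/4}\}$. In that
case the third entry of the minimum is not needed in either bound.
\end{proof}

Our second consequence concerns noisy values. It follows in the same way,
using part 3 of \thmref{thm:lower} (or \lemref{lem:linear} alone when $T<d$)
and $r=\sqrt{d\sigma}/T^{1/4}$.

\begin{corollary}\label{cor:noise}
For all $d,T$ and $\sigma\in[0,1]$, we have
$cL^{-3/2}\Psi'\leq\Rcal_2(0,\sigma)\leq c'L^2\Psi'$, where
\[
\Psi'=\min\left\{1,~\sqrt{\frac dT}+\min\left\{\frac{\sqrt{d\sigma}}{T^{1/4}},~
\frac{\sigma d^{3/2}}{\sqrt T}\right\}\right\}.
\]
\end{corollary}

Up to logarithmic factors, the noiseless rate therefore survives exactly when
$\sigma\leq\max\{1/\sqrt T,1/d\}$. The bound of \cite{ACPT22} gives this rate
only for $\sigma=O(1/\sqrt T)$.

\section{Proof of Theorem \ref{thm:lower}}

We show that $\bw^*$ has loss about $-\epsilon$, while the learner's loss is
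about $0$ or more. The main step is \lemref{lem:ordinary}, which says that the
learner rarely finds the directions in which $N_i$ differs from the norm. We
assume that $d\geq8/s^5$, and that
\begin{equation}\label{eq:params}
1\leq n\leq\min\left\{\frac{s^4d}{4L},~\frac{s^2}{4\epsilon^2}\right\},
\qquad 1\leq m\leq\frac{s^7d^2\delta^2}{80\epsilon^2}.
\end{equation}
We will repeatedly use the standard fact that a uniformly random unit vector
$\bv$ satisfies
\begin{equation}\label{eq:subg}
\E\left[e^{\inner{\bx,\bv}}\right]\leq e^{\norm{\bx}^2/(2d)}
\qquad\text{for all }\bx\in\reals^d.
\end{equation}

\begin{lemma}\label{lem:comparator}
$\E\left[\min_{\bw\in\Wcal}\frac1T\sum_{t=1}^Tf_t(\bw)\right]\leq-(1-8s)\epsilon$.
\end{lemma}
\begin{proof}
Let $t$ be in phase $i$. Since $\bw^*-\bp_i=\rho\bv_i+\bq_i$, the constraints
defining $N_i$ give $N_i(\bw^*-\bp_i)\leq s^2\rho+s\epsilon=2s\epsilon$.
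Using $|\xi_t|\leq s\delta$ and $\epsilon\leq\delta$, we get
\begin{align}
f_t(\bw^*)-\xi_t&\leq\max\left\{-\epsilon-s\inner{\bv_i,\bq_i},~
4s^2\epsilon-\epsilon,~2s\epsilon-(1-4s)\delta\right\}\notag\\
&\leq-(1-6s)\epsilon+s|\inner{\bv_i,\bq_i}|.\label{eq:wstar}
\end{align}
We have $\E[\xi_t]=0$ and
$\E|\inner{\bv_i,\bq_i}|\leq\rho\sqrt{n/d}\leq\epsilon$, so
$\E[f_t(\bw^*)]\leq-(1-7s)\epsilon$.

It remains to handle the event $\bw^*\notin\Wcal$. By \eqref{eq:subg} and
$n\rho^2\leq1/4$, we have $\E[e^{\inner{\bx,\bw^*}}]\leq e^{\norm{\bx}^2/(8d)}$.
Averaging over a centered Gaussian $\bx$ with covariance $2dI$ gives
$\E[e^{d\norm{\bw^*}^2}]\leq2^{d/2}$, hence
$\Pr(\norm{\bw^*}>1)\leq e^{-d/2}$. On this event we use the origin instead,
whose loss exceeds that of $\bw^*$ by at most $\norm{\bw^*}\leq n\rho$. The
expected cost is at most $n\rho e^{-d/2}\leq s^3\epsilon de^{-d/2}\leq s\epsilon$.
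\end{proof}

The next lemma limits what noisy scalar measurements reveal about a random
direction. Bounding mutual information by Fisher information through a
logarithmic Sobolev inequality is a known device (see e.g.\ \cite{ALPC19}).

\begin{lemma}\label{lem:info}
Let $\bv$ be uniform on the unit sphere in $\reals^d$, $d\geq2$. Let
$\xi_1,\ldots,\xi_m$ be i.i.d.\ and independent of $\bv$, with a density
$\varphi$ such that $\sqrt\varphi$ is bounded and Lipschitz and
$J=\E[(\varphi'/\varphi)(\xi_1)^2]<\infty$. Let $O_t=\xi_t+a_t(\bv)$, where
$a_t$ is an $\epsilon$-Lipschitz function on the sphere, determined by
$O_1,\ldots,O_{t-1}$. Suppose that the vectors $\by_1,\ldots,\by_M$ are
determined by $O=(O_1,\ldots,O_m)$, and that $\gamma>0$ satisfies
$\log M\leq d\gamma^2/4$. Then
\[
\Pr\left(\exists j:~\inner{\bv,\by_j}>\gamma\norm{\by_j}\right)
~\leq~\frac4{d\gamma^2}\left(1+\frac{Jm\epsilon^2}d\right).
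\]
\end{lemma}
\begin{proof}
Write $\Ent(g)=\E[g\log g]-\E[g]\log\E[g]$, with expectations over $\bv$. The
logarithmic Sobolev inequality on the sphere \cite{MW82} states that
$\Ent(g^2)\leq\frac2{d-1}\E\norm{\nabla g}^2$ for Lipschitz $g$, where
$\nabla$ is the spherical gradient. Given $\bv$, the density of $O$ is
$P_{\bv}(o)=\prod_t\varphi(o_t-a_t(\bv))$. Its square root is Lipschitz in
$\bv$, and has zero gradient almost everywhere on the set where it vanishes.
So the mutual information satisfies
\[
I(\bv;O)=\int\Ent\left(P_{\bv}(o)\right)do
\leq\frac2{d-1}\int\E\left\|\nabla\sqrt{P_{\bv}(o)}\right\|^2do
=\frac1{2(d-1)}\E\left\|\sum_{t=1}^m\frac{\varphi'}{\varphi}(\xi_t)\nabla a_t(\bv)\right\|^2.
\]
The variable $(\varphi'/\varphi)(\xi_t)$ has mean zero and is independent of
$\bv,\xi_1,\ldots,\xi_{t-1}$. Hence the summands are orthogonal, and
$I(\bv;O)\leq Jm\epsilon^2/d$.

Let $P$ be the probability in the statement, and let $Q$ be the probability of
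the same event when $\bv$ is replaced by a copy independent of $O$. By
\eqref{eq:subg} and a union bound,
$Q\leq Me^{-d\gamma^2/2}\leq e^{-d\gamma^2/4}$. The data processing inequality
gives $I(\bv;O)\geq P\log(1/Q)-\log2$, and the claim follows.
\end{proof}

Call a point $\bw$ \emph{ordinary} in phase $i$ if $\by=\bw-\bp_i$ satisfies
$N_i(\by)=\norm{\by}$ and $\inner{\bv_i,\by}\leq s^2\norm{\by}$.

\begin{lemma}\label{lem:ordinary}
For every learner and every phase $i$, with probability at least $1-2s$ all
points played or queried in phase $i$ are ordinary.
\end{lemma}
\begin{proof}
We fix the learner's random seed, and simplify the game in two steps. All
games below use the same $\bv_j$ and $\xi_t$.

First, let $N_j'$ be defined like $N_j$ but without the constraint involving
$\bq_j$. Consider the game in which $N'_j$ replaces $N_j$ everywhere, in all
phases. In this game, everything up to the end of phase $j$ is independent of
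$\bq_j$. For a point $\bp_j+\by$ played or queried in phase $j$, let $\bg$ be
the maximizer of least norm in the definition of $N'_j(\by)$. It is
independent of $\bq_j$, so \eqref{eq:subg} and \eqref{eq:params} give
\[
\Pr\left(\inner{\bg,\bq_j}>s\epsilon\right)
\leq\exp\left(-\frac{ds^2\epsilon^2}{2n\rho^2}\right)
=\exp\left(-\frac{ds^4}{2n}\right)\leq e^{-2L}.
\]
Outside this event, $\bg$ is feasible for $N_j$, and so $N_j(\by)=N_j'(\by)$.
There are at most $(k+1)T\leq e^L$ points in the whole game. Thus, except with
probability $e^{-L}\leq1/d\leq s$, this equality holds at all of them. In that
case, by induction over the queries, the modified game and the real game
proceed identically.

Second, run the modified game until phase $i$ begins, and condition on
$\bv_1,\ldots,\bv_{i-1}$ and on the offsets drawn so far. Then $\bp_i$ is
fixed, and $\bv=\bv_i$ is still uniform. Consider an \emph{ideal} phase $i$,
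in which $N_i'$ is replaced by $\norm{\cdot}$. The answer to a query
$\bp_i+\by$ is now
\[
\max\left\{a_{\by}(\bv)+\xi_t,~\norm{\by}-(1-3s)\delta\right\},
\qquad\text{where}\quad
a_{\by}(\bv)=\max\left\{-s\inner{\bv,\by},~2s\norm{\by}-\epsilon\right\}.
\]
The function $a_{\by}$ is $\epsilon$-Lipschitz on the sphere. Indeed, if
$\norm{\by}\leq\rho$ its Lipschitz constant is at most $s\rho=\epsilon$, and
otherwise it is constant, because $2s\norm{\by}-\epsilon\geq s\norm{\by}$.
Moreover, if $\norm{\by}\geq\delta$ then
\[
a_{\by}(\bv)+\xi_t~\leq~2s\norm{\by}+s\delta~\leq~\norm{\by}-(1-3s)\delta,
\]
so the answer depends on neither $\bv$ nor $\xi_t$.

By the separation constraint, at most one query of each round has
$\norm{\by}<\delta$. The queries preceding it in that round have known
answers, so its existence and location are determined by the earlier rounds.
Let $a_t=a_{\by}$ for this query, and $a_t=0$ if there is none. All points of
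the ideal phase are then determined by the numbers $O_t=\xi_t+a_t(\bv)$. We
apply \lemref{lem:info} with $\gamma=s^2$, $J=\pi^2/(s\delta)^2$ and
$\log M\leq L\leq ds^4/4$. The probability that some point of the ideal phase
has $\inner{\bv,\by}>s^2\norm{\by}$ is at most
\[
\frac4{ds^4}+\frac{40m\epsilon^2}{s^6d^2\delta^2}~\leq~\frac s2+\frac s2.
\]
If there is no such point, then $N_i'(\by)=\norm{\by}$ at every point of the
ideal phase (take $\bg=\by/\norm{\by}$ when $\by\neq\mathbf 0$). The ideal
phase and phase $i$ of the modified game then proceed identically. A union
bound over the two steps finishes the proof.
\end{proof}

We can now prove part 1 of the theorem. Since $N_i\geq0$, we always have
$h_i\geq-\epsilon$. At an ordinary point, $h_i(\by)\geq-s^2\epsilon$: use the
first branch of $h_i$ if $\norm{\by}\leq\rho$, and the second otherwise. By
\lemref{lem:ordinary}, every round $t$ of phase $i$ therefore satisfies
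\begin{equation}\label{eq:learner}
\E[f_t(\bw_t)]~\geq~\E[h_i(\bw_t-\bp_i)]~\geq~-s^2\epsilon-2s\epsilon~\geq~-3s\epsilon.
\end{equation}
Together with \lemref{lem:comparator}, this shows that the expected average
regret is at least $(1-11s)\epsilon$. The same then holds for some fixed
realization of the losses. Take $s=\theta/11$, let $\epsilon$ be the minimum
in the statement, and let $n,m$ be the integer parts of their upper bounds in
\eqref{eq:params}. If $c_\theta$ is small enough, the assumptions
$L\leq c_\theta d$ and $\epsilon\leq\delta\leq c_\theta$ ensure that
$d\geq8/s^5$ and $n,m\geq1$, and the choice of $\epsilon$ ensures that
\[
nm~\geq~\frac{s^{11}}{1280}\min\left\{\frac{d^3\delta^2}{L\epsilon^2},~
\frac{d^2\delta^2}{\epsilon^4}\right\}~\geq~T.
\]

For part 2, take $n=1$ and $\epsilon=\min\{\delta,c_\theta d\delta/\sqrt T\}$,
so that $m=T$ satisfies \eqref{eq:params}. Given $\bv_1$, the losses are
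i.i.d., and their mean satisfies $F\geq h_1$. We have $\bq_1=\mathbf 0$ and
$\norm{\bw^*}=\rho\leq1/2$, so \eqref{eq:wstar} gives
$\min_\Wcal F\leq-(1-6s)\epsilon$. \lemref{lem:ordinary} applies with the
output $\hat\bw$ in place of the played points, and gives
$\E[F(\hat\bw)]\geq-3s\epsilon$ as in \eqref{eq:learner}.

For part 3, take $s=1/22$, and let $\epsilon$ be a small constant times the
minimum in the statement. Use the losses $f_t(\bw)=h_i(\bw-\bp_i)$, and noise
with density $\frac1\sigma\cos^2(\frac{\pi x}{2\sigma})$ on $[-\sigma,\sigma]$.
Choose $n$ as in part 1, and $m=\lfloor s^5d^2\sigma^2/(160\epsilon^2)\rfloor$.
Then $n\geq1$, $m\geq1$ (because $T\geq d$), and $nm\geq T$. The proof of
\lemref{lem:comparator} holds with $\xi_t$ and the third entry of the maximum
in \eqref{eq:wstar} deleted. In the ideal phase of \lemref{lem:ordinary}, each
answer is now $a_{\by}(\bv)$ plus fresh noise. So we apply \lemref{lem:info}
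with $2m$ observations and $J=\pi^2/\sigma^2$, and again get a probability of
at most $s$. The rest is unchanged, and the regret is at least $\epsilon/2$.

\section{Proof of Theorem \ref{thm:upper}}

We begin with part 1. Let $\hat f_t(\bw)$ be the average of $f_t$ over the
ball of radius $r$ around $\bw$. It is convex, satisfies
$f_t\leq\hat f_t\leq f_t+r$, and has gradient
$\frac dr\E[f_t(\bw+r\bu)\bu]$, where $\bu$ is uniform on the unit sphere
\cite{FKM05}. Online gradient descent, with unbiased estimates of these
gradients whose second moment is at most $V^2$, thus has expected average
regret at most $r+V/\sqrt T$. If $r\geq\delta$, we use \eqref{eq:sym} with
radius $r$. Without noise its second moment is at most $cd$
\cite[Lemma 5 of the arXiv version]{Sha17}, so we may take
$V=c\sqrt d+d\sigma/r$. If $r<\delta$, we query $\bw_t+r\bu$ and
$\bw_t+3\delta\be_1$, whose distance lies in $[2\delta,4\delta]$, and multiply
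the difference of the answers by $\frac dr\bu$. This estimate is unbiased
because $\E[\bu]=\mathbf0$, and we may take $V=d(4\delta+2\sigma)/r$.

Part 2 rests on the following geometric lemma. It says that a single narrow
Gaussian detects every convex function which dips below the minimum of a given
one. We write $\sd$ for standard deviation and
$\clip(x)=\max\{-1,\min\{1,x\}\}$, and let $Z,Z'$ be independent standard
Gaussian vectors in $\reals^d$. Recall that now $L=\log(4dT)>1$.

\begin{lemma}\label{lem:explore}
Let $\bar f:\reals^d\to\reals$ be convex and $1$-Lipschitz, and let
$\epsilon\geq1/T$. There are $\bmu\in\Wcal$ and a matrix $A$ with
$\norm A\leq1/d$, such that $X=\bmu+AZ$ has the following property. For every
convex Lipschitz $f:\reals^d\to\reals$ with
$\min_\Wcal f\leq\min_\Wcal\bar f-\epsilon$, the difference $h=f-\bar f$
satisfies
\[
\epsilon~\leq~4\,|\E[h(X)]|+48d\sqrt L\,\sd(h(X)).
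\]
\end{lemma}
\begin{proof}
Let $\lambda=\epsilon/(8d)$, and let $(\bmu,A)$ minimize
\[
\E[\bar f(\bmu+AZ)]+\lambda\left(\frac{d^2}2\tr(A^\top A)-\log\det A\right)
\]
over $\bmu\in\Wcal$ and all $d\times d$ matrices with $\det A>0$. A minimizer
exists, since the first term is at least $\min_\Wcal\bar f$, and the second
diverges when a singular value of $A$ tends to $0$ or $\infty$. Let
$F(\bx)=\bar f(\bmu+A\bx)$. As $\bar f$ is Lipschitz and $X$ has a density, we
may differentiate under the expectation. Stationarity in $A$ gives
\[
H:=\E\left[\nabla F(Z)Z^\top\right]=\lambda\left(I-d^2A^\top A\right).
\]
By convexity, $\inner{\nabla F,\bu}$ is non-decreasing in the direction $\bu$,
so $\bu^\top H\bu\geq0$ for all $\bu$. It follows that $\norm A\leq1/d$. Also,
$\tr H\leq\lambda d=\epsilon/8$.

Let $\bw$ minimize $f$ over $\Wcal$, and write $\bz=A^{-1}(\bw-\bmu)=\ell\bu$
with $\ell\geq0$ and $\norm{\bu}=1$. Then
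\begin{equation}\label{eq:three}
|\inner{\nabla F(Z),\bz}|\leq2,\qquad
\E\inner{\nabla F(Z),\bz}\geq0,\qquad
\bz^\top H\bu\geq\lambda(\ell-2d).
\end{equation}
The first holds because $\inner{\nabla F(Z),\bz}=\inner{\nabla\bar f(X),\bw-\bmu}$,
and the second is the optimality condition for $\bmu$. The third is immediate
if $\ell\leq2d$. Otherwise, it follows from
$\bz^\top H\bu=\lambda(\ell-d^2\norm{\bw-\bmu}^2/\ell)$ and
$\norm{\bw-\bmu}\leq2$.

We now average tangent planes, giving extra weight to those on the side of
$\bz$. Let $\alpha=1/(2\sqrt L)$, $\zeta=\inner{\bu,Z}$ and
$\psi(x)=1+\clip(\alpha x)$, so that $0\leq\psi\leq2$ and $\E[\psi(\zeta)]=1$.
For Lipschitz $G$, define the linear functional
\[
\Lambda(G)=\E\left[\psi(\zeta)\left(G(Z)+\inner{\nabla G(Z),\bz-Z}\right)\right].
\]
If $G$ is convex, then $\Lambda(G)\leq G(\bz)$.

To bound $\Lambda(F)$ from below, let
$U=F(\mathbf0)-F(Z)+\inner{\nabla F(Z),Z}$. Convexity gives $U\geq0$, and
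Jensen's inequality gives $\E[U]\leq\tr H$. Also, $\psi(\zeta)$ differs from
$1+\alpha\zeta$ by $(\alpha|\zeta|-1)_+$ in absolute value, and the mean of
this is at most $\alpha e^{-1/(2\alpha^2)}\leq\frac12e^{-2L}$. Using
\eqref{eq:three} and $e^{-2L}\leq\epsilon/4$, we get
\begin{align*}
\Lambda(F)&=F(\mathbf0)-\E[\psi(\zeta)U]+\E\left[\psi(\zeta)\inner{\nabla F(Z),\bz}\right]\\
&\geq F(\mathbf0)-2\tr H+\alpha\,\bz^\top H\bu-e^{-2L}
~\geq~\min_\Wcal\bar f-\frac\epsilon2+\alpha\lambda(\ell-2d).
\end{align*}
Now take $G(\bx)=h(\bmu+A\bx)$. The function $F+G$ is convex, so
$\Lambda(F+G)\leq f(\bw)\leq\min_\Wcal\bar f-\epsilon$. Subtracting, and using
$4d\alpha\lambda\leq\epsilon/4$,
\begin{equation}\label{eq:large}
-\Lambda(G)~\geq~\frac\epsilon2+\alpha\lambda(\ell-2d)
~\geq~\frac\epsilon4+\alpha\lambda(\ell+2d).
\end{equation}

On the other hand, Gaussian integration by parts gives
$\Lambda(G)=\E[K\,G(Z)]$, where
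\[
K=\psi(\zeta)\left(1+d-\norm Z^2+\ell\zeta\right)-\psi'(\zeta)(\ell-\zeta).
\]
We have $\E[K]=\Lambda(1)=1$, and
$\sqrt{\E[K^2]}\leq2\sqrt{1+2d+\ell^2}+\alpha\sqrt{1+\ell^2}\leq3(\ell+2d)$.
By the Cauchy--Schwarz inequality,
\[
|\Lambda(G)|~\leq~|\E[h(X)]|+3(\ell+2d)\sd(h(X)).
\]
Comparing with \eqref{eq:large}, either $|\E[h(X)]|\geq\epsilon/4$ or
$\sd(h(X))\geq\alpha\lambda/3=\epsilon/(48d\sqrt L)$.
\end{proof}

We measure the two quantities in the lemma with two kinds of pairs. Let
$\tau=8\sqrt L/d$ and $\bx_0=(3+\tau)\be_1$, and let $\Fcal$ be the set of
convex $1$-Lipschitz functions on $\reals^d$ which vanish at $\bx_0$. Our
learner will only use differences of answers, so we may assume that
$f_t\in\Fcal$. An \emph{experiment} consists of $\bmu\in\Wcal$, a matrix $A$
with $\norm A\leq1/d$, and a type $j\in\{1,2\}$. It defines a point
$X=\bmu+AZ$, a second point $X'$, and a scale $B_j$:
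\begin{align*}
j=1:&\qquad X'=\bmu+AZ'+(2\delta+\tau)\be_1, & B_1&=2\delta+2\tau+2\sigma,\\
j=2:&\qquad X'=\bx_0, & B_2&=5+2\tau+2\sigma.
\end{align*}
Fix $f\in\Fcal$, and let $D=f(X)-f(X')$. For both types,
$|\E[D]|\leq B_j-\tau-2\sigma$, and $D$ is a $(\sqrt2/d)$-Lipschitz function
of $(Z,Z')$. Gaussian concentration gives
$\Pr(|D-\E[D]|>x)\leq2e^{-x^2d^2/4}$. Taking $x=\tau$, and integrating the
tail beyond $\tau$, we obtain
\begin{equation}\label{eq:clip}
\Pr\left(|D|>B_j-2\sigma\right)\leq2e^{-16L},\qquad
\sqrt{\E\left[\left(D-B_j\clip(D/B_j)\right)^2\right]}\leq\kappa:=3e^{-8L}.
\end{equation}

In the \emph{one-bit game}, the learner chooses $\bw_t$ and an experiment in
each round. It then observes $Z$ and a random sign $b$, whose mean given
$Z,Z'$ is $\clip((f_t(X)-f_t(X'))/B_j)$.

\begin{lemma}\label{lem:simulate}
Every learner for the one-bit game can be implemented in the original game,
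with an increase of at most $1/T$ in expected average regret.
\end{lemma}
\begin{proof}
Query $X,X'$ if $\norm{X-X'}\geq2\delta$, and any admissible pair otherwise.
By considering the first coordinate of $X'-X$, we see that the latter happens
with probability at most $e^{-16L}$. Draw $b$ with mean $\clip(\hat D/B_j)$,
where $\hat D$ is the difference of the two answers. If $X,X'$ were queried
and $|D|\leq B_j-2\sigma$, no clipping occurs. Averaging over the noise, $b$
then has mean $D/B_j$, as in the one-bit game. By \eqref{eq:clip}, the two
games can be coupled to agree except with probability $3Te^{-16L}$. The claim
follows because the average regret lies in $[-2,2]$.
\end{proof}

Let $\Ncal\subset\Wcal$ be a $(1/T)$-net of $\Wcal$ with
$\log|\Ncal|\leq d\log(3T)\leq dL$, and let $B=B_2+d\sqrt L\,B_1$.

\begin{lemma}\label{lem:bayes}
For every finitely supported distribution of
$(f_1,\ldots,f_T,\bw^*)\in\Fcal^T\times\Ncal$, some learner for the one-bit
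game satisfies
\[
\E\left[\frac1T\sum_{t=1}^T\left(f_t(\bw_t)-f_t(\bw^*)\right)\right]
\leq\frac cT+cBL\sqrt{\frac dT}.
\]
\end{lemma}
\begin{proof}
Condition on the history before round $t$. Let $\bar f=\E[f_t]$, and for $\bw$
in the support of $\bw^*$ let
\[
f^{\bw}=\E[f_t\mid\bw^*=\bw],\qquad h^{\bw}=f^{\bw}-\bar f,\qquad
\Delta_{\bw}=\min_\Wcal\bar f-f^{\bw}(\bw).
\]
Both $\bar f$ and $f^{\bw}$ belong to $\Fcal$, so $\Delta_{\bw}\leq8+2\tau$.
The learner plays a minimizer of $\bar f$ over $\Wcal$, and its expected
regret in this round is $\E[\Delta_{\bw^*}]$. Let
$\Ecal=\{\frac1T,\frac2T,\frac4T,\ldots\}\cap(0,8+2\tau]$, which has at most
$cL$ elements. The learner draws $(\epsilon,j)$ uniformly from
$\Ecal\times\{1,2\}$. It runs the experiment of type $j$, with the pair
$(\bmu,A)$ that \lemref{lem:explore} provides for $\bar f$ and
$\epsilon$.\footnote{The posterior ranges over a finite-dimensional simplex,
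and the objectives being minimized are continuous in it, so the minimizers can
be chosen measurably.}

For this experiment, let $S_{\bw,\epsilon,j}$ be the $L_2$ norm, over $Z$, of
$\E[b\mid Z,\bw^*=\bw]-\E[b\mid Z]$. Let $I_t$ be the mutual information
between $\bw^*$ and $(\epsilon,j,Z,b)$. Since $(\epsilon,j,Z)$ is independent
of $\bw^*$, Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
I_t~\geq~\frac1{4|\Ecal|}\,\E\Big[\sum_{\epsilon,j}S_{\bw^*,\epsilon,j}^2\Big].
\end{equation}
By \eqref{eq:clip}, $B_jS_{\bw,\epsilon,j}$ is within $2\kappa$ of the $L_2$
norm of $h^{\bw}(X)-\E[h^{\bw}(X')]$. For $j=1$, this norm is at least
$\sd(h^{\bw}(X))$. For $j=2$ it is at least $|\E[h^{\bw}(X)]|$, because
$h^{\bw}(\bx_0)=0$. If $\Delta_{\bw}\geq1/T$, choose $\epsilon\in\Ecal$ with
$\epsilon\leq\Delta_{\bw}\leq2\epsilon$. \lemref{lem:explore}, applied to
$f=f^{\bw}$, then gives
\[
\Delta_{\bw}~\leq~8\left(B_2S_{\bw,\epsilon,2}+2\kappa\right)
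+96d\sqrt L\left(B_1S_{\bw,\epsilon,1}+2\kappa\right).
\]
Since $d\sqrt L\,\kappa\leq1/T$, every $\bw$ satisfies
$\Delta_{\bw}\leq c/T+cB\big(\sum_{\epsilon,j}S^2_{\bw,\epsilon,j}\big)^{1/2}$.
By Jensen's inequality and \eqref{eq:pinsker},
\[
\E[\Delta_{\bw^*}]~\leq~\frac cT+cB\sqrt{L\,I_t}.
\]
Finally, we average over histories. The chain rule for mutual information
gives $\sum_t\E[I_t]\leq\log|\Ncal|\leq dL$, and the claim follows from the
Cauchy--Schwarz inequality.
\end{proof}

It remains to pass from distributions to the worst case. By the
Arzel\`a--Ascoli theorem, $\Fcal$ is compact in the metric
$\sup_{\bx}|f(\bx)-g(\bx)|/(1+\norm{\bx}^2)$. The second moments of $X$ and
$X'$ are bounded uniformly over experiments, so the law of $(Z,b)$, in total
variation, is a uniformly Lipschitz function of $f_t$. Hence the expected
average regret against $\bw^*$ is Lipschitz in $(f_1,\ldots,f_T)$, with a
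constant which does not depend on the learner. At a cost of $1/T$, we may
therefore restrict the adversary to a finite subset of $\Fcal^T\times\Ncal$.

On this finite set, the vectors of expected regrets achievable by randomized
learners form a convex set. By \lemref{lem:bayes} and the separating
hyperplane theorem, a single learner satisfies the bound of that lemma, up to
an additional $1/T$, on every element of the set. Replacing $\Ncal$ by $\Wcal$
and applying \lemref{lem:simulate} cost $1/T$ each. Thus
\[
\Rcal_2(\delta,\sigma)~\leq~\frac cT+cBL\sqrt{\frac dT}.
\]
Substituting $B\leq c\big(L+d\sqrt L(\delta+\sigma)\big)$ proves part 2.

\appendix

\section{Proof of \lemref{lem:linear}}

Following \cite{DJWW15}, we use linear losses with Gaussian gradients. Let
$\epsilon=2^{-7}\min\{1,\sqrt{d/T}\}$, let $\bv$ be uniform on the unit
sphere, and let
\[
f_t(\bw)=\inner{\bg_t,\bw},\qquad \bg_t=-\epsilon\bv+\frac{Z_t}{4\sqrt d},
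\]
where the $Z_t$ are independent standard Gaussian vectors. Fix the learner's
random seed. By Gram--Schmidt, the two answers of a round are determined by
the inner products of $\bg_t$ with two orthonormal vectors, chosen one after
the other. Each inner product is an $\epsilon$-Lipschitz function of $\bv$
plus a fresh Gaussian variable of variance $1/(16d)$. We apply
\lemref{lem:info} to $\bw_1,\ldots,\bw_T$, with $m=2T$, $J=16d$ and
$\gamma=1/4$. This gives
\[
\Pr\left(\exists t:~\inner{\bv,\bw_t}>\frac14\right)
\leq\frac{64}d\left(1+32T\epsilon^2\right)\leq\frac14,
\]
so $\E\inner{\bv,\bw_t}\leq1/2$. Since $Z_t$ is independent of $(\bv,\bw_t)$,
\[
\E[f_t(\bw_t)-f_t(\bv)]=\epsilon\left(1-\E\inner{\bv,\bw_t}\right)\geq\frac\epsilon2.
\]

To make the losses $1$-Lipschitz, replace $\bg_t$ by $\mathbf0$ whenever
$\norm{\bg_t}>1$. This requires $\norm{Z_t}>3\sqrt d$, so the probability that
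it happens in some round is at most $Te^{-2d}\leq e^{-d}$. Both before and
after the replacement, the average regret against $\bv$ is at most
$\frac2T\sum_t\norm{\bg_t}$ in absolute value, and this variable has $L_2$
norm at most $1$. By the Cauchy--Schwarz inequality, the replacement changes
the expected average regret by at most $2e^{-d/2}$. This is at most
$\epsilon/4$, because $\epsilon\geq2^{-7}e^{-d/128}$ and $d\geq512$. The
expected average regret is therefore at least $\epsilon/4$.

\end{document}
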